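\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{problem}[thm]{Problem}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\SO}{\mathsf{SO}}
\newcommand{\SE}{\mathsf{SE}}
\newcommand{\Rot}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Quadratic particle picking and orbit recovery\\ from overlapping targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-target detection, randomly rotated copies of an unknown signal are placed at unknown locations in a single noisy observation. We ask whether a polynomial in the observation can mark the centers of the copies, whatever their orientations and however much they overlap. We prove that degree two suffices, in every dimension $n\ge2$ and for every non-zero compactly supported signal whose rotations span a finite-dimensional space.

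This allows us to separate the signal from the arrangement of its copies. For $d\ge 2$, the autocorrelations up to order $d+2$ determine the $\SO(n)$ moments up to order $d$, and $N\gtrsim\sigma^{2d+4}$ copies suffice to estimate them at noise level $\sigma$. Balanov, Bendory and Edidin obtained this exponent for well-separated copies of known density, under a non-vanishing condition on the boundary of the signal, and asked whether separation is needed. We remove all three hypotheses. The centers need only keep some positive distance from one another, which may be arbitrarily small compared with the size of the signal.

The same method recovers statistics of the hidden locations. Their $k$-point statistics, $k\ge2$, have sample complexity of order $\sigma^{4k}$, and their density has sample complexity of order $\sigma^8$. Both exponents are optimal in the worst case.
\end{abstract}

\tableofcontents

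\section{Introduction}

\subsection{Problem setup}

The multi-target detection (MTD) model describes an observation of the form
\begin{equation}\label{eq:model}
 y=u+\sigma\xi,\qquad u=\sum_{x\in X}(\Rot_x\cdot f)(\,\cdot-x).
\end{equation}
Here $f:\R^n\to\R$ is an unknown signal supported in the ball of radius $R$, and $X$ is an unknown set of $N$ centers. The rotations $\Rot_x\in\SO(n)$ are independent with a common law $\rho$, and $\xi$ is standard white noise. The model was introduced to study cryo-electron microscopy (cryo-EM) at noise levels where individual particles cannot be found \cite{BBLLS}. For $n=3$ it is a simplified description of a tomogram in cryo-electron tomography (cryo-ET).

Most of the theory concerns the \emph{well-separated} case, in which distinct centers are more than $4R$ apart. A set of diameter $2R$ then meets at most one copy. At the relevant lags, the autocorrelations of $u$ are those of a single copy multiplied by the density, and $X$ plays no further role. When the copies come closer, each autocorrelation mixes the shape of $f$ with unknown correlation functions of $X$. This work is about undoing that mixing.

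\subsection{From autocorrelations to moments}

If the copies were isolated and their centers known, we could estimate the rotational moments
\begin{equation}\label{eq:moments}
 M^{(j)}_{f,\rho}=\E_{\Rot\sim\rho}\big[(\Rot\cdot f)^{\otimes j}\big].
\end{equation}
When $d$ is the lowest order at which these determine the orbit of $f$, the sample complexity at high noise scales as $\sigma^{2d}$ \cite{APS,BBKNPW}.

Balanov, Bendory and Edidin \cite{BBE} showed that unknown translations cost at most two more orders. They evaluate the $\SE(n)$ autocorrelation of order $d+2$ with two of its arguments at distance almost $2R$. Such a pair fits inside a copy only along a diameter, so it fixes the center, and the remaining $d$ arguments read off $M^{(d)}_{f,\rho}$. This gives the sample complexity bound $\omega(\sigma^{2d+4})$ for well-separated MTD with known density \cite[Theorems 3.6 and 5.7]{BBE}. The argument requires
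\begin{equation}\label{eq:antipodal}
 \int_{S^{n-1}}f(R\theta)f(-R\theta)\,d\theta\ne0 ,
\end{equation}
so the signal must have a jump at the boundary of the ball. Condition \eqref{eq:antipodal} fails for every signal that tends to zero there, including all finite expansions in the Dirichlet Fourier--Bessel basis.

\subsection{Motivating questions and main contributions}

\paragraph{Particle picking by a polynomial.}
The two additional arguments in \cite{BBE} act as a particle picker that is quadratic in the data. Unlike a picker based on thresholding, a polynomial can be averaged and exactly debiased at any noise level. This suggests the following question, which we have not seen asked.
\begin{quote}
\emph{Can a polynomial mark the centers of particles that have no edge, point in arbitrary directions, and overlap one another?}
\end{quote}
Call a compactly supported signal \emph{steerable} if its rotations span a finite-dimensional space. This is the class of signals in the estimation problems of \cite{BBE}.

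\begin{thm}[Informal: quadratic particle picking]
Let $n\ge2$ and let $f\ne0$ be steerable. For every test function $\psi$, the sum $\sum_{x\in X}\psi(x)$ is a limit of quadratic forms in $u$. The convergence is uniform over all orientations and over all sets $X$ with a given minimal distance $r>0$.
\end{thm}

No relation between $r$ and $R$ is assumed. Each point of space may therefore be covered by as many copies as we like.

\paragraph{Orbit recovery without separation.}
A picker does not by itself give the moments \eqref{eq:moments}, because a window centered on one copy also contains its neighbors. We show that the neighbors can be removed with no further increase in order.

\begin{thm}[Informal: sample complexity with overlap]
Let $d\ge2$, and suppose that the moments up to order $d$ determine the orbit of a steerable signal $f$. Then the orbit can be recovered from \eqref{eq:model} when $N=\omega(\sigma^{2d+4})$. This holds uniformly over deterministic sets of centers whose minimal distance and density are bounded below. The density need not be known, and \eqref{eq:antipodal} need not hold.
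\end{thm}

This answers the question on the non-well-separated model in \cite[Section 7.3]{BBE}.

\paragraph{The hidden locations.}
In MTD the locations are regarded as a nuisance. In a tomogram of a cell, however, the abundance and spatial organization of a complex are of interest in themselves.
\begin{quote}
\emph{How much data is needed to learn how particles are arranged, when none of them can be detected and their shape is unknown?}
\end{quote}

\begin{thm}[Informal: sample complexity of spatial statistics]
For $k\ge2$, the worst-case sample complexity of the $k$-point statistics of $X$ is of order $\sigma^{4k}$. For the density of $X$ it is of order $\sigma^8$.
\end{thm}

These results concern identifiability and the dependence on $\sigma$. Our constants come from compactness arguments, and we do not give a practical algorithm.

\paragraph{Work structure.}
Section~\ref{sec:problem} states the model and reviews related work. Section~\ref{sec:extraction} contains the picking and identifiability theorems, and Section~\ref{sec:sample} their statistical consequences. Section~\ref{sec:outlook} discusses cryo-ET and open questions. The proofs are in the appendices.

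\section{Problem statement}\label{sec:problem}

\paragraph{Notation.}
Throughout, $n\ge2$. We write $\mathcal B_R$ for the closed ball of radius $R$ about the origin, and $\Sph=S^{n-1}$ for the unit sphere with its uniform probability measure $d\theta$. Rotations act by $(\Rot\cdot f)(x)=f(\Rot^{-1}x)$. We put $\hat f(\omega)=\int f(x)e^{-i\omega\cdot x}dx$ and $\ip{u}{\varphi}=\int u\varphi$, and $\|f\|$ is the $L^2$ norm. The complexification of a real space $V$ is $V_\C$.

For $r>0$, let $\mathcal X_r$ be the family of subsets of $\R^n$ whose points are at mutual distance at least $r$. We identify $X\in\mathcal X_r$ with its counting measure, so that $X(\psi)=\sum_{x\in X}\psi(x)$.

\subsection{Multi-target detection with overlap}

\begin{definition}[Steerable signals]
A \emph{signal space} is a non-zero, finite-dimensional, $\SO(n)$-invariant space $V$ of real functions in $L^2(\mathcal B_R)$, for some $R>0$. The functions are extended by zero outside $\mathcal B_R$. A function is \emph{steerable} if it belongs to a signal space.
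\end{definition}

\begin{problem}[MTD with overlap]\label{prob:mtd}
Fix a signal space $V$, a compact set $\Theta\subset V\setminus\{0\}$, and numbers $r,\lambda_0>0$. For $L\ge1$, call $X$ \emph{admissible} if
\[
 X\in\mathcal X_r,\qquad X\subset[0,L]^n,\qquad N=|X|\ge\lambda_0L^n .
\]
We observe \eqref{eq:model} on $[0,L]^n$, with $\sigma\ge1$ known. The signal $f\in\Theta$, the law $\rho$ and the admissible set $X$ are deterministic and unknown. The rotations are independent of the noise. The goal is to estimate the moments \eqref{eq:moments} and the spatial statistics of $X$.
\end{problem}

For admissible sets, $N$ and $L^n$ agree up to factors that depend only on $n$, $r$ and $\lambda_0$. Sample complexity can therefore be expressed through either quantity.

\subsection{Role of the assumptions}

Steerability cannot be dropped. Let $f$ be a radial bump and let $f'=f(\cdot-a)+f(\cdot+a)$, with $a\ne0$. Rotated copies of $f'$ centered on a sparse set $X$ produce exactly the same field as copies of $f$ centered on $\{x\pm\Rot_xa:x\in X\}$. This example also explains the restriction $n\ge2$, since in dimension one there are no rotations to constrain the signal.

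A positive minimal distance is needed for uniform estimation. Two copies of a radial signal $f$ at a very small distance are almost indistinguishable from one copy of $2f$.

\subsection{Prior work on crowded observations}

\paragraph{Multi-target detection.}
The well-separated model has been studied with rotations in \cite{BLMRS,BKB,BBE}, and with non-parametric error bounds, without rotations, in \cite{LSSY}. Overlap is permitted in the one-dimensional Poisson model of \cite{BBLLS}, where the law of the locations is known up to its intensity. For non-overlapping copies with arbitrary gaps, \cite{LBBS,KB} add separation functions to the autocorrelation equations and fit the signal numerically. Abraham, Balanov, Bendory and Esteve-Yag\"ue \cite{ABBE} reduce non-overlapping MTD with mixing random locations to an i.i.d.\ alignment model. The problem of detecting separated, rotated copies of known templates is treated in \cite{MS}.

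\paragraph{Scattering and blind deconvolution.}
The entanglement of shape and arrangement is familiar in small-angle scattering, where one separates a form factor from a structure factor, usually with a model for the interactions \cite{KC}. Blind deconvolution by higher-order spectra classically assumes an i.i.d.\ input \cite{LR}. Two ideas from crystallography lie behind our approach. One is that interference between different scatterers averages out on large frequency shells, as in Wilson statistics \cite{Singer}. The other is that a sum of equal, resolved atoms satisfies a quadratic identity \cite{Sayre}.

\paragraph{Our contribution relative to these works.}
The use of two extra arguments to fix a center is due to \cite{BBE}. We place those arguments at high frequency instead of on the boundary of the support. The limits involved are in the spirit of H\"ormander's localizations at infinity \cite{Hormander} and of microlocal defect measures \cite{Tartar,Gerard}. To our knowledge, the picking theorem, identifiability for overlapping copies with no model for their locations, and the rates for spatial statistics are new. The extraction formula of \cite{BBE} keeps two advantages: it is explicit, and for an isolated signal it does not require steerability.

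\section{Extraction of SO(n) moments and locations from autocorrelations}\label{sec:extraction}

\subsection{Quadratic particle picking}

A \emph{quadratic statistic} is a finite sum $Q(u)=\sum_i\ip{u}{\varphi_i}\ip{u}{\varphi_i'}$ with real $\varphi_i,\varphi_i'\in C_c^\infty(\R^n)$. The following statement is deterministic.

\begin{thm}[Quadratic particle picking]\label{thm:picker}
Every signal space $V$ carries a non-zero, positive semidefinite, $\SO(n)$-invariant quadratic form $q$ with the following property. For all $r,\epsilon>0$ and every real $\psi\in C_c(\R^n)$, there is a quadratic statistic $Q$ such that
\begin{equation}\label{eq:picker}
 \Big|\,Q\Big(\sum_{x\in X}f_x(\cdot-x)\Big)-\sum_{x\in X}q(f_x)\,\psi(x)\Big|\le\epsilon
\end{equation}
for every $X\in\mathcal X_r$ and every family $f_x\in V$ with $\|f_x\|\le1$.
\end{thm}

The null space of $q$ is a proper invariant subspace of $V$. Hence, if $V$ is spanned by the orbit of $f$, then $q(f)>0$, and $Q(u)/q(f)$ approximates $X(\psi)$ in the model \eqref{eq:model}. Degree one cannot work in general, because $-f$ may be a rotation of $f$.

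The proof is in Appendix~\ref{app:picker}. The statistic $Q$ correlates $\hat u$ at two frequencies that lie near a large sphere and have a bounded difference $K$. Averaging over the sphere suppresses products of different copies. The product of a copy with itself retains the phase $e^{iK\cdot x}$ of its center. The main difficulty is to weight the frequencies so that the coefficient of this phase is non-zero and independent of the orientation.

\subsection{Population autocorrelations}

To formulate identifiability we take the centers to be random and stationary. Deterministic sets will be reduced to this case by periodization. For that reason we make no mixing or isotropy assumption.

\begin{definition}[Stationary model]
A \emph{stationary model} is a triple $(f,\rho,P)$. Here $f\ne0$ is steerable, $\rho$ is a probability measure on $\SO(n)$, and $P$ is a translation-invariant probability measure on some $\mathcal X_r$, with intensity $\lambda=\E|X\cap[0,1]^n|>0$. Draw $X\sim P$, and define $u$ by \eqref{eq:model} with i.i.d.\ rotations independent of $X$. The \emph{autocorrelations} and the \emph{point correlations} of the model are
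\[
 A^{(j)}(\varphi_1,\dots,\varphi_j)=\E\prod_{i=1}^j\ip{u}{\varphi_i},
 \qquad
 \Gamma^{(k)}=\E\big[X^{\otimes k}\big],
\]
where $\varphi_i\in C_c^\infty(\R^n)$.
\end{definition}

For bounded $f$, the autocorrelation $A^{(j)}$ is given by the function $\E[u(\tau_1)\cdots u(\tau_j)]$. We use it at all lags, including those larger than $2R$.

\subsection{Separating the signal from the locations}

\begin{thm}[Identifiability with overlap]\label{thm:ident}
Let $d\ge2$. Suppose that two stationary models $(f,\rho,P)$ and $(f',\rho',P')$ have the same autocorrelations up to order $d+2$. Then:
\begin{enumerate}
\item[(i)] they have the same intensity, and the same $\Gamma^{(k)}$ whenever $2k\le d+2$;
\item[(ii)] $M^{(j)}_{f,\rho}=M^{(j)}_{f',\rho'}$ for all $j\le d$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:ident}. Part (i) follows quickly from Theorem~\ref{thm:picker}, since each point of $X$ costs two factors of $u$. Part (ii) needs another argument. The $d$-th moment of $u$ seen from a center involves $\Gamma^{(d+1)}$, which picking would deliver only at order $2d+2$. We do not recover $\Gamma^{(d+1)}$. Instead we show that no change in it can compensate for a change in $M^{(d)}_{f,\rho}$, because $\Gamma^{(d+1)}$ is symmetric between the picked center and its neighbors.

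\begin{remark}[Dependent orientations]\label{rem:dependent}
The first step of the proof shows that the mixed moments $\E[X\otimes u^{\otimes j}]$, $j\le d$, are determined. That step uses only the joint stationarity of centers and rotations. If $r\ge2R$, then $u$ coincides with a single copy on the ball around each center. For disjoint copies, the moments of a typical copy are therefore determined even when the orientations depend on each other and on the locations.
\end{remark}

\section{Sample complexity of multi-target detection with overlap}\label{sec:sample}

\subsection{Spatial statistics}

For $k\ge2$ and $w\in C_c((\R^n)^{k-1})$, define the \emph{$k$-point statistic}
\[
 S_w(X)=\frac1{L^n}\sum_{x_1,\dots,x_k\in X}w(x_2-x_1,\dots,x_k-x_1).
\]
For $k=2$ this is a smoothed value of the pair correlation function. For $k=1$ we set $S_w(X)=N/L^n$, the density.

\subsection{Upper bounds}

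\begin{thm}[Sample complexity with overlap]\label{thm:upper}
In Problem~\ref{prob:mtd}, fix $d\ge2$, $\epsilon>0$, and a $k$-point statistic $S_w$ with $2k\le d+2$. There is a constant $C$ such that, whenever $L^n\ge C\sigma^{2d+4}$, there are estimators $\widehat M^{(1)},\dots,\widehat M^{(d)},\widehat S$ satisfying
\[
 \mathbb P\Big\{\max_{j\le d}\big\|\widehat M^{(j)}-M^{(j)}_{f,\rho}\big\|+\big|\widehat S-S_w(X)\big|>\epsilon\Big\}\le\epsilon
\]
for every $f\in\Theta$, every $\rho$ and every admissible $X$.
\end{thm}

\begin{corollary}[Orbit recovery]\label{cor:orbit}
Let $\rho$ be known, let $d\ge2$, and let $L^n/\sigma^{2d+4}\to\infty$. There are estimators $\tilde f$ such that
\[
 \sup_{X\ \mathrm{admissible}}\ \E\min_{\Rot\in\SO(n)}\|\Rot\cdot\tilde f-f\|^2\longrightarrow0
\]
for every $f\in\Theta$ whose orbit is determined, within $\Theta$, by its moments up to order $d$.
\end{corollary}

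\subsection{Matching lower bounds for the locations}

Taking $d=\max(2k-2,2)$ in Theorem~\ref{thm:upper} shows that $k$-point statistics can be estimated once $N\gtrsim\sigma^{4\max(k,2)}$. No estimator achieves a smaller exponent.

\begin{thm}[Lower bound]\label{thm:lower}
Let $V$ contain a non-radial function, let $\rho$ be the Haar measure, and fix $r>0$ and $k\ge1$. There are $f\in V\setminus\{0\}$, constants $\lambda_0,\epsilon>0$, and a $k$-point statistic $S_w$ such that the following holds for $\Theta=\{f,\sqrt2f\}$. If $L\to\infty$ and $L^n=o(\sigma^{4\max(k,2)})$, then every estimator $\widehat S$ satisfies
\[
 \sup\ \mathbb P\big\{|\widehat S-S_w(X)|>\epsilon\big\}\ge\tfrac12-o(1),
\]
where the supremum is over signals in $\Theta$ and admissible $X$. This remains true if $X$ is required to be well-separated. For $k\ge2$ it remains true if the signal is known.
\end{thm}

Thus, for $k\ge2$, neither overlap nor ignorance of the signal changes the worst-case exponent. The two hypotheses used for $k=1$ also have different second moments. Hence the exponent $2d+4$ for estimating the moments is optimal at $d=2$. The results of this section are proved in Appendix~\ref{app:stat}.

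\section{Applications and outlook}\label{sec:outlook}

\subsection{Applications to cryo-ET}

Take $n=3$ and uniform rotations. For band-limited signals with at least three radial shells, the moments up to order three determine a generic orbit \cite{BEKK}. For every signal determined in this way, Corollary~\ref{cor:orbit} gives recovery from a simplified tomogram with $N=\omega(\sigma^{10})$ particles. This is the upper bound of \cite{BBE}, now valid for signals without a boundary jump and for crowded arrangements. Overlap in our sense is relevant even though molecules do not interpenetrate, since the enclosing balls of neighboring non-spherical molecules may intersect. The concentration and the pair correlation of the particles can be estimated with $N\gtrsim\sigma^8$, whether or not low-order moments determine the structure.

\subsection{Open questions and future work}

\paragraph{Effective constants.}
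Our proof gives no control over the frequencies used by the picker. It would be useful to bound them, and the constant in Theorem~\ref{thm:upper}, for a concrete basis in terms of the band limit and $R/r$. This would also show how finely the observation must be sampled.

\paragraph{Projections and heterogeneity.}
Theorem~\ref{thm:picker} applies when the copies have different shapes, for instance to tomographic projections of a steerable volume. The weights $q(f_x)$ then vary from copy to copy, and the picker returns a weighted set of centers. We do not know whether these weights can always be removed at bounded order.

\paragraph{Dependent orientations with overlap.}
Theorem~\ref{thm:ident} allows overlap, and Remark~\ref{rem:dependent} allows dependent orientations. We do not know whether order $d+2$ suffices when both occur.

\appendix
\section*{Appendix}

\paragraph{Appendix organization.}
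Appendix~\ref{app:high} develops the high-frequency tools. Appendices~\ref{app:picker} and~\ref{app:ident} prove Theorems~\ref{thm:picker} and~\ref{thm:ident}. Appendix~\ref{app:stat} proves the statistical results.

\section{Steerable signals at high frequency}\label{app:high}

Let $V$ be a signal space. For $z\in\C$ and $f\in V_\C$, define a function on $\Sph$ by
\[
 [g(z)f](\theta)=\hat f(z\theta).
\]
The map $g(z):V_\C\to L^2(\Sph)$ commutes with rotations. The irreducible components of $L^2(\Sph)$ are pairwise inequivalent, and only finitely many of them occur in $V_\C$. Hence there is an $\ell$ such that every $g(z)$ takes values in the space $\mathcal H$ of complex spherical polynomials of degree at most $\ell$. The function $g$ is entire and satisfies $\|g(z)\|\le Ce^{R|\operatorname{Im}z|}$. It tends to zero at both ends of the real axis.

The decay of $g$ may be faster than any power, and irregular. The first lemma finds frequencies at which it nevertheless has a non-trivial normalized limit.

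\begin{lem}[Limit at infinity]\label{lem:limit}
Let $U$ be a non-zero subspace of $V$, not necessarily invariant. There are $s_j\to+\infty$, $c_j>0$, and a non-zero entire function $G:\C\to\operatorname{Hom}(U_\C,\mathcal H)$ such that $c_jg(s_j+z)|_{U_\C}\to G(z)$ locally uniformly. Put $F_f(t,\theta)=[G(t)f](\theta)$. Then
\begin{equation}\label{eq:limit}
 c_j\hat f(s_j\theta+\omega)\longrightarrow F_f(\omega\cdot\theta,\theta)
\end{equation}
with all derivatives, uniformly on compact subsets of $\Sph\times\R^n$ and for $f$ in bounded subsets of $U_\C$. The same limits hold if $s_j$ is replaced by $s_j+o(1)$.
\end{lem}

\begin{proof}
We write $g$ for its restriction to $U_\C$. First,
\begin{equation}\label{eq:noexp}
 \sup_{s\ge0}e^s\|g(s)\|=\infty .
\end{equation}
Otherwise every $f\in U$ would satisfy $|\hat f(\omega)|\le Ce^{-|\omega|}$. It would then be real analytic and compactly supported, hence zero.

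For $T\ge1$ let $\Phi_T(z)=T^2/(z+iT)$. On the closed upper half-plane, $|\Phi_T|\le T$ and $|\Phi_T'|\le1$. For real $s$,
\[
 \operatorname{Re}\Phi_T(s)=\frac{sT^2}{s^2+T^2}\le\max(s,0),
 \qquad \lim_{T\to\infty}\operatorname{Re}\Phi_T(s)=s .
\]
Let $s_T$ maximize $\|g(s)\|e^{\operatorname{Re}\Phi_T(s)}$ over $\R$. By \eqref{eq:noexp}, the maximum tends to infinity with $T$. Since $g$ is bounded on $\R$, it follows that $s_T\to+\infty$.

The function $g(z)e^{iRz+\Phi_T(z)}$ is bounded and holomorphic on the closed upper half-plane. By the Phragm\'en--Lindel\"of principle, its norm is at most its maximum on the real axis, which is attained at $s_T$. Using $|\Phi_T'|\le1$, we obtain
\[
 \|g(s_T+z)\|\le\|g(s_T)\|\,e^{(R+1)|z|}
\]
for $\operatorname{Im}z\ge0$. For $\operatorname{Im}z\le0$ the same bound follows by using $T^2/(z-iT)$ and $e^{-iRz}$. By Montel's theorem, $g(s_T+\cdot)/\|g(s_T)\|$ converges locally uniformly along a sequence $T\to\infty$. The limit $G$ satisfies $\|G(0)\|=1$.

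To prove \eqref{eq:limit}, write $s_j\theta+\omega=(s_j+t_j)\theta_j$, where
\[
 t_j=\frac{2\,\omega\cdot\theta+|\omega|^2/s_j}{1+|\theta+\omega/s_j|},
 \qquad
 \theta_j=\frac{\theta+\omega/s_j}{|\theta+\omega/s_j|}.
\]
Then $(t_j,\theta_j)\to(\omega\cdot\theta,\theta)$ with all derivatives on compact sets. The claim follows because $\mathcal H$ is finite-dimensional and locally uniform convergence of entire functions implies convergence of their derivatives. The last assertion is immediate from locally uniform convergence.
\end{proof}

\begin{lem}[Interference on a large sphere]\label{lem:osc}
Let $a\in C_c^\infty(\Sph\times\R^n)$. For $s>0$ and $z\in\R^n$,
\[
 \Big|\iint a(\theta,\omega)\,e^{-i(s\theta+\omega)\cdot z}\,d\omega\,d\theta\Big|
 \le C(1+|z|)^{-n-1}(1+s|z|)^{-1/2}.
\]
For fixed support, $C$ is bounded by a constant times a $C^m$ norm of $a$, where $m$ depends only on $n$.
\end{lem}

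\begin{proof}
Integrate in $\omega$ first. By integration by parts, the resulting function of $\theta$ and its derivatives are $O((1+|z|)^{-n-1})$. The Fourier transform of a smooth density on $\Sph$ at a point $\zeta$ is $O((1+|\zeta|)^{-(n-1)/2})$, with a constant controlled by finitely many derivatives of the density \cite[Chapter VIII, \S3]{Stein}. Apply this with $\zeta=sz$, and use $n\ge2$.
\end{proof}

A signed measure $\mu$ is \emph{translation-bounded} if $\sup_x|\mu|(x+\mathcal B_1)<\infty$. The function $(1+|z|)^{-n-1}$ is then $|\mu|$-integrable.

\begin{lem}[Detection of atoms]\label{lem:atom}
Let $U$ and $G$ be as in Lemma~\ref{lem:limit}. Suppose that $\sum_i e_i*\mu_i=0$, where the sum is finite, $e_i\in U$, and the $\mu_i$ are translation-bounded. Then $e=\sum_i\mu_i(\{0\})e_i$ satisfies $G(t)e=0$ for all real $t$.
\end{lem}

\begin{proof}
For $a\in C_c^\infty(\Sph\times\R^n)$, pair the hypothesis with the Schwartz function
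\[
 x\mapsto c_j\iint a(\theta,\omega)e^{-i(s_j\theta+\omega)\cdot x}\,d\omega\,d\theta .
\]
This gives
\[
 \sum_i\int\mu_i(dz)\iint a(\theta,\omega)\,c_j\hat e_i(s_j\theta+\omega)\,e^{-i(s_j\theta+\omega)\cdot z}\,d\omega\,d\theta=0 .
\]
By \eqref{eq:limit} and Lemma~\ref{lem:osc}, the inner integral is $O((1+|z|)^{-n-1})$ uniformly in $j$, and it tends to zero for $z\ne0$. Dominated convergence yields
\[
 \iint a(\theta,\omega)F_e(\omega\cdot\theta,\theta)\,d\omega\,d\theta=0.
\]
Since $a$ is arbitrary, $F_e=0$.
\end{proof}

\section{Construction of the quadratic picker}\label{app:picker}

Apply Lemma~\ref{lem:limit} with $U=V$. Each $G(t)$ then commutes with rotations. Since $G$ has isolated zeros, we can choose real numbers $t_i\to\infty$ such that
\begin{equation}\label{eq:Z}
 G(t_i)/\|G(t_i)\|\longrightarrow Z\in\operatorname{Hom}(V_\C,\mathcal H).
\end{equation}
The map $Z$ is non-zero and commutes with rotations. Therefore
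\[
 q(f)=\|Zf\|_{L^2(\Sph)}^2
\]
is a non-zero, positive semidefinite, invariant quadratic form on $V$.

\subsection{Weights that remove the orientation}

\begin{lem}\label{lem:weights}
There are $\alpha_0\in C_c^\infty(\R)$ and a smooth function $\alpha_1$ on $(\R^n\setminus\{0\})\times\R\times\Sph$, vanishing for $|t|\ge1$, such that for all $f\in V$ and $K\ne0$,
\begin{align}
 \iint\alpha_0(t)\,|F_f(t,\theta)|^2\,dt\,d\theta&=q(f),\label{eq:w0}\\
 \iint\alpha_1(K,t,\theta)\,F_f(t,\theta)\,\overline{F_f(t+K\cdot\theta,\theta)}\,dt\,d\theta&=q(f).\label{eq:w1}
\end{align}
\end{lem}

\begin{proof}
\emph{Step 1: the case $K=0$.}
The quadratic forms $f\mapsto\|G(t)f\|^2$, $t\in\R$, span a finite-dimensional space. By \eqref{eq:Z}, this space contains $q$. Their integrals against functions in $C_c^\infty(\R)$ form the same space, because the two spaces have the same annihilator. This proves \eqref{eq:w0}.

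\emph{Step 2: $Z$ is a combination of leading coefficients.}
Write $G=\sum_bG_bE_b$, where $(E_b)$ is a basis of $\operatorname{Hom}(V_\C,\mathcal H)$ and the $G_b$ are scalar entire functions. Consider the span of the $G_b$ over the field $\C(t)$ of rational functions, and fix a reference basis of it. Among the subfamilies $(G_a)_{a\in I}$ that are bases, choose one whose determinant has maximal degree. Here the degree of a rational function is that of its numerator minus that of its denominator.

By Cramer's rule, each $G_b$ is a combination of the $G_a$ with rational coefficients of degree at most zero. Let $D$ be a monic common denominator of these coefficients, of degree $\nu$. Then
\begin{equation}\label{eq:rational}
 D(t)G(t)=\sum_{a\in I}G_a(t)P_a(t),
\end{equation}
where each $P_a$ is a polynomial of degree at most $\nu$ with values in $\operatorname{Hom}(V_\C,\mathcal H)$. Let $Z_a$ be its coefficient of $t^\nu$. The numbers $G_a(t_i)/\|G(t_i)\|$ are bounded, and $P_a(t_i)/D(t_i)\to Z_a$. Passing to a subsequence in \eqref{eq:Z} and \eqref{eq:rational} gives $Z=\sum_av_aZ_a$ for some $v_a\in\C$.

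Let $\mathcal P$ be the finite-dimensional space of arrays $p=(p_{aa'})_{a,a'\in I}$ whose entries are polynomials in $t$ of degree at most $2\nu$, with spherical polynomials of degree at most $2\ell+\nu$ as coefficients. Writing $[t^{2\nu}]$ for the coefficient of $t^{2\nu}$, define
\begin{align*}
 (T_Kp)(t,\theta)&=\sum_{a,a'}G_a(t)\,\overline{G_{a'}(t+K\cdot\theta)}\,p_{aa'}(t,\theta),\\
 \Lambda(p)&=\sum_{a,a'}v_a\overline{v_{a'}}\int_\Sph[t^{2\nu}]p_{aa'}\,d\theta .
\end{align*}
For $f\in V$, the array
\[
 p^{f,K}_{aa'}(t,\theta)=[P_a(t)f](\theta)\;\overline{[P_{a'}(t+K\cdot\theta)f](\theta)}
\]
belongs to $\mathcal P$. Its coefficient of $t^{2\nu}$ is $(Z_af)\overline{(Z_{a'}f)}$, whatever the value of $K$. Thus, with $t'=t+K\cdot\theta$,
\begin{equation}\label{eq:pf}
 \Lambda(p^{f,K})=q(f),\qquad
 T_Kp^{f,K}=D(t)\overline{D(t')}\,F_f(t,\theta)\overline{F_f(t',\theta)} .
\end{equation}

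\emph{Step 3: $T_K$ is injective for $K\ne0$.}
Suppose that $T_Kp=0$ on $\R\times\Sph$. Restrict to a great circle $\theta=(K/|K|)\cos\phi+e\sin\phi$, where $e$ is a unit vector orthogonal to $K$. On this circle,
\[
 p_{aa'}=p^0_{aa'}(t,\cos\phi)+\sin\phi\;p^1_{aa'}(t,\cos\phi)
\]
for polynomials $p^0_{aa'}$ and $p^1_{aa'}$. Comparing $\phi$ with $-\phi$, we find for $\iota=0,1$ that
\[
 \sum_{a,a'}G_a(t)\,\overline{G_{a'}(t')}\;p^\iota_{aa'}\Big(t,\frac{t'-t}{|K|}\Big)=0
\]
whenever $|t'-t|<|K|$. By analyticity this holds for all real $t,t'$. For fixed $t'$, the independence of the $G_a$ over $\C(t)$ forces the coefficient of each $G_a(t)$ to vanish. Now fix $t$, take complex conjugates, and use the same independence in the variable $t'$. It follows that $p^\iota_{aa'}=0$. These great circles cover $\Sph$, so $p=0$.

\emph{Step 4: a smooth dual function.}
Fix a non-zero $\zeta\ge0$ in $C_c^\infty((-1,1))$. Since $T_Kp$ is analytic in $t$, Step 3 shows that
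\[
 (p,p')_K=\iint T_Kp\;\overline{T_Kp'}\;\zeta(t)\,dt\,d\theta
\]
is an inner product on $\mathcal P$ for $K\ne0$. It depends smoothly on $K$. Hence so does the element $p_K$ defined by $(p,p_K)_K=\Lambda(p)$ for all $p$. By \eqref{eq:pf}, the function
\[
 \alpha_1(K,t,\theta)=\zeta(t)\,D(t)\,\overline{D(t+K\cdot\theta)}\;\overline{(T_Kp_K)(t,\theta)}
\]
satisfies \eqref{eq:w1}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:picker}}

We use the packing bound
\begin{equation}\label{eq:packing}
 \sum_{x\in X}(1+\delta|x-z|)^{-n-1}\le C_r\,\delta^{-n}
 \qquad(X\in\mathcal X_r,\ z\in\R^n,\ 0<\delta\le1).
\end{equation}
With $\delta=1$, it allows us to approximate $\psi$ in the norm $\sup_x(1+|x|)^{n+1}|\psi(x)|$. We may therefore replace $\psi$ by a real Schwartz function with $\hat\psi\in C_c^\infty$. All estimates below are uniform in $X$ and in the $f_x$.

\paragraph{Definition of the statistic.}
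Choose $\chi\in C_c^\infty(\R^n)$ equal to one near the origin. For $0<\delta\le1$, set
\[
 \alpha(K,t,\theta)=\chi(K/\delta)\,\alpha_0(t)+\big(1-\chi(K/\delta)\big)\,\alpha_1(K,t,\theta).
\]
This function is smooth for all $K$. By Lemma~\ref{lem:weights},
\begin{equation}\label{eq:qK}
 \iint\alpha(K,t,\theta)F_f(t,\theta)\overline{F_f(t+K\cdot\theta,\theta)}\,dt\,d\theta
 =q(f)+\chi(K/\delta)\,\mathcal E_f(K).
\end{equation}
Here $\mathcal E_f$ is smooth, independent of $\delta$, quadratic in $f$, and zero at $K=0$.

Choose $\beta\in C_c^\infty(\R)$ with $\int_{\R^{n-1}}\beta(|\omega'|^2)\,d\omega'=1$, and put
\[
 a(K,\theta,\omega)=(2\pi)^{-n}\,\hat\psi(K)\,\alpha(K,\omega\cdot\theta,\theta)\,\beta\big(|\omega|^2-(\omega\cdot\theta)^2\big).
\]
This function is smooth and compactly supported. Consequently,
\[
 \Psi_j(z,z')=c_j^2\iiint a(K,\theta,\omega)\,e^{-i(s_j\theta+\omega)\cdot(z-z')}e^{iK\cdot z'}\,d\omega\,dK\,d\theta
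\]
is a Schwartz function. Define $Q_j(u)=\ip{u\otimes u}{\Psi_j}$. For $u=\sum_xf_x(\cdot-x)$ we have $Q_j(u)=\sum_{x,x'\in X}I_j(x,x')$, where
\begin{align*}
 I_j(x,x')&=\iiint a_j^{x,x'}\,e^{-i(s_j\theta+\omega)\cdot(x-x')}e^{iK\cdot x'}\,d\omega\,dK\,d\theta,\\
 a_j^{x,x'}&=a(K,\theta,\omega)\;c_j\hat f_x(s_j\theta+\omega)\;\overline{c_j\hat f_{x'}(s_j\theta+\omega+K)} .
\end{align*}
For fixed $\delta$, the amplitudes $a_j^{x,x'}$ have a common compact support. By \eqref{eq:limit}, they converge with all derivatives as $j\to\infty$.

\paragraph{Distinct centers.}
Integrate by parts in $K$ and apply Lemma~\ref{lem:osc}. For $x\ne x'$ this gives
\[
 |I_j(x,x')|\le C_\delta\,(1+|x'|)^{-n-1}(1+|x-x'|)^{-n-1}(s_jr)^{-1/2}.
\]
By \eqref{eq:packing}, the sum of these terms tends to zero as $j\to\infty$.

\paragraph{Equal centers.}
Replacing $a_j^{x,x}$ by its limit changes $I_j(x,x)$ by $o(1)(1+|x|)^{-n-1}$, again by integration by parts in $K$. In the limit we integrate out the component of $\omega$ orthogonal to $\theta$ and use \eqref{eq:qK}. The result is
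\[
 q(f_x)\psi(x)+(2\pi)^{-n}\int\hat\psi(K)\,\chi(K/\delta)\,\mathcal E_{f_x}(K)\,e^{iK\cdot x}\,dK .
\]
Substitute $K=\delta K'$ in the integral. Since $\mathcal E_{f_x}(0)=0$, the new amplitude is $O(\delta)$ together with its derivatives. The integral is therefore $O(\delta^{n+1}(1+\delta|x|)^{-n-1})$, and by \eqref{eq:packing} its sum over $X$ is $O(\delta)$.

\paragraph{Conclusion.}
Choosing first $\delta$ small and then $j$ large, we obtain \eqref{eq:picker} for $\operatorname{Re}Q_j$ with error $\epsilon/2$. Finally, approximate $\operatorname{Re}\Psi_j$ in the Schwartz topology by a finite sum of products of real test functions. The integrals of $|u|$ over unit balls are uniformly bounded, so this changes the statistic by at most $\epsilon/2$ once the approximation is close enough. \qed

\section{Identifiability: proof of Theorem~\ref{thm:ident}}\label{app:ident}

Primes refer to the second model. We take $r$ to be the smaller of the two minimal distances, and $V$ to be the span of the orbits of $f$ and $f'$.

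\subsection{Mixed moments of the centers and the field}

Let $q$ be given by Theorem~\ref{thm:picker}. Its null space is a proper invariant subspace, so $q(f)$ and $q(f')$ are not both zero. For each $\psi$, a single sequence of quadratic statistics converges uniformly to $q(f)X(\psi)$ in the first model and to $q(f')X(\psi)$ in the second. The expectation of a product of $a$ quadratic and $c$ linear statistics is determined by $A^{(2a+c)}$. Hence
\[
 q(f)^a\,\E\big[X^{\otimes a}\otimes u^{\otimes c}\big]=q(f')^a\,\E'\big[X^{\otimes a}\otimes u^{\otimes c}\big]
 \qquad(2a+c\le d+2).
\]
The case $(a,c)=(1,0)$ gives $q(f)\lambda=q(f')\lambda'$. The case $(2,0)$ is available because $d\ge2$. Evaluating that identity of measures on $\{(x,x):x\in[0,1]^n\}$ gives $q(f)^2\lambda=q(f')^2\lambda'$. Therefore $q(f)=q(f')>0$, $\lambda=\lambda'$, and
\begin{equation}\label{eq:mixed}
 \E\big[X^{\otimes a}\otimes u^{\otimes c}\big]=\E'\big[X^{\otimes a}\otimes u^{\otimes c}\big]
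 \qquad(2a+c\le d+2).
\end{equation}
Taking $c=0$ proves (i).

For (ii), convolve both signals with one non-zero radial function in $C_c^\infty$. This operation commutes with rotations, is injective on $V$, and preserves \eqref{eq:mixed}. We may thus assume that $V\subset C_c^\infty(\R^n)$.

\subsection{The first moment}

Let $\E_0$ denote expectation under the Palm distribution of $P$. Under it $0\in X$ almost surely, and Campbell's formula states that
\begin{equation}\label{eq:campbell}
 \E\sum_{x\in X}\Phi(x,X-x)=\lambda\int\E_0\,\Phi(x,X)\,dx
\end{equation}
for measurable $\Phi$ that are non-negative or integrable \cite[Chapter 13]{DVJ}. The measure $\gamma=\E_0X$ is translation-bounded, and $\gamma(\{0\})=1$. By \eqref{eq:campbell}, it is determined by $\lambda$ and $\Gamma^{(2)}$. It is therefore the same in both models.

Let $\kappa_j\in V^{\otimes j}$ be the $j$-th cumulant of the random function $\Rot\cdot f$. It suffices to show that $\kappa_j=\kappa_j'$ for $j\le d$. Write $m=\kappa_1$. The case $(a,c)=(1,1)$ of \eqref{eq:mixed} gives $(m-m')*\gamma=0$. If $m\ne m'$, then Lemma~\ref{lem:atom} with $U=\R(m-m')$ shows that $G=0$, a contradiction. Hence $m=m'$. In both models we put
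\[
 v=m*X .
\]

\subsection{An equation for the first unequal cumulant}

Let $2\le b\le d$, and assume that $\kappa_j=\kappa_j'$ for $j<b$. Put $\Delta=\kappa_b-\kappa_b'$, a symmetric tensor. Given $X$, the copies are independent, so their cumulants add. Thus
\begin{equation}\label{eq:partition}
 \E\Big[\prod_{i=1}^cu(\eta_i)\,\Big|\,X\Big]
 =\sum_\pi\prod_{B\in\pi}\ \sum_{x\in X}\kappa_{|B|}\big((\eta_i-x)_{i\in B}\big),
\end{equation}
where $\pi$ runs over the partitions of $\{1,\dots,c\}$.

Let $J(a,c)=\E[X^{\otimes a}\otimes v^{\otimes c}]$, and insert \eqref{eq:partition} into \eqref{eq:mixed}. The partition into singletons contributes $J(a,c)$. Any other partition has $p\ge1$ blocks of size at least two and $s$ singletons, with $2p+s\le c$. Its contribution is obtained by integrating $J(a+p,s)$ against cumulants of order at most $c$. Since $s<c$ and $2(a+p)+s\le2a+c$, induction on $c$ gives
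\begin{equation}\label{eq:J}
 J(a,c)=J'(a,c)\qquad(c<b,\ \ 2a+c\le d+2).
\end{equation}
In particular, the case $(1,b-1)$ and \eqref{eq:campbell} give
\begin{equation}\label{eq:lowerpalm}
 (\E_0'-\E_0)\prod_{i=2}^bv(\eta_i)=0 .
\end{equation}
Now take $(a,c)=(1,b)$ in \eqref{eq:mixed}. By \eqref{eq:J}, all partitions contribute equally to the two models, except possibly the partition into singletons and the partition with one block. Using \eqref{eq:campbell} again, we obtain
\begin{equation}\label{eq:palm}
 (\E_0'-\E_0)\prod_{i=1}^bv(\eta_i)=\int\Delta(\eta_1-z,\dots,\eta_b-z)\,\gamma(dz).
\end{equation}
These identities hold pointwise, since all the functions involved are continuous.

Suppose that $\Delta\ne0$. Let $W\subset V$ be the span of the functions $\Delta(\cdot,\eta_2,\dots,\eta_b)$. Apply Lemma~\ref{lem:limit} to $U=W+\R m$, obtaining $s_j$, $c_j$ and $G\ne0$.

We claim that $G$ vanishes on $W$. Fix $\eta_2,\dots,\eta_b$, and regard \eqref{eq:palm} as an identity in $\eta_1$. Its left side is $m*\mu$, where
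\[
 \mu=(\E_0'-\E_0)\Big[X\prod_{i=2}^bv(\eta_i)\Big].
\]
This measure is translation-bounded, and $\mu(\{0\})=0$ by \eqref{eq:lowerpalm}. Next write $\Delta=\sum_ie_i\otimes\Delta_i$ with $e_i\in W$. The right side of \eqref{eq:palm} is $\sum_ie_i*\mu_i$, where
\[
 \mu_i(dz)=\Delta_i(\eta_2-z,\dots,\eta_b-z)\,\gamma(dz),
 \qquad
 \sum_i\mu_i(\{0\})e_i=\Delta(\cdot,\eta_2,\dots,\eta_b).
\]
Lemma~\ref{lem:atom} proves the claim. Since $G\ne0$ on $U$, we conclude that
\begin{equation}\label{eq:rough}
 F_e=0\quad\text{for all }e\in W_\C,\qquad\text{while}\qquad F_m\ne0 .
\end{equation}

\subsection{Exchanging the picked center with a neighbor}

Put $h(x)=\int m(x+z)\,\gamma(dz)$, a bounded smooth function. Expand the factor $v(\eta_0)$ as a sum over $X$, and use \eqref{eq:campbell} and \eqref{eq:palm}. This gives
\begin{equation}\label{eq:sym}
 \frac1\lambda\,(\E'-\E)\prod_{i=0}^bv(\eta_i)=\int h(\eta_0-x)\,\Delta(\eta_1-x,\dots,\eta_b-x)\,dx .
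\end{equation}
The left side is symmetric in $\eta_0,\dots,\eta_b$, and hence so is the right side. We show that this contradicts \eqref{eq:rough}.

Choose $\omega_3,\dots,\omega_b$ such that $\hat\Delta(\cdot,\cdot,\omega_3,\dots,\omega_b)$ is not identically zero, and let $K_0$ be their sum. If $b=2$, there is nothing to choose and $K_0=0$. For $s\in\R$ and $\theta\in\Sph$, define $e_{s,\theta}$ by
\[
 \hat e_{s,\theta}(\omega)=\hat\Delta(-s\theta,\omega,\omega_3,\dots,\omega_b).
\]
Because $\Delta$ is symmetric, $e_{s,\theta}\in W_\C$. As a function of $\theta$, it is an element of the finite-dimensional space $\mathcal H\otimes W_\C$. This element depends analytically on $s$ and is not identically zero. After changing $s_j$ by $o(1)$, we may assume that it is non-zero at each $s_j$. Let $e^j_\theta$ be its normalization to norm one at $s=s_j$. Passing to a subsequence, we have $e^j\to e^\infty\ne0$ in $\mathcal H\otimes W_\C$.

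Equate the right side of \eqref{eq:sym} with its image under the exchange of $\eta_0$ and $\eta_2$. Set $\eta_0=0$ and $\eta_2=\eta$. Take the Fourier transform in $(\eta_1,\eta_3,\dots,\eta_b)$ at $(-s_j\theta,\omega_3,\dots,\omega_b)$; both sides have compact support in these variables. After normalizing and replacing $x$ by $-x$, we get
\[
 \int h(x)\,e^j_\theta(x+\eta)\,e^{-i(s_j\theta-K_0)\cdot x}\,dx
 =\int e^j_\theta(x)\,h(x+\eta)\,e^{-i(s_j\theta-K_0)\cdot x}\,dx .
\]
Both sides are bounded in $\eta$. Let $a\in C_c^\infty(\Sph\times\R^n)$, and integrate in $\eta$ and $\theta$ against $c_j\int a(\theta,\omega)e^{-i\omega\cdot\eta}d\omega$. With the abbreviation $\Omega_j=s_j\theta-K_0-\omega$, the result is
\begin{equation}\label{eq:final}
\begin{split}
 &\int\gamma(dz)\iint a(\theta,\omega)\,\hat e^j_\theta(\omega)\;c_j\hat m(\Omega_j)\,e^{i\Omega_j\cdot z}\,d\omega\,d\theta\\
 &\qquad=\int h(z)\iint a(\theta,\omega)\;c_j\hat e^j_\theta(\Omega_j)\,e^{-i\omega\cdot z}\,d\omega\,d\theta\,dz .
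\end{split}
\end{equation}

By \eqref{eq:limit} and \eqref{eq:rough}, $c_j\hat e^j_\theta(\Omega_j)$ tends to zero with all derivatives on the support of $a$. The inner integral on the right of \eqref{eq:final} is therefore $o(1)(1+|z|)^{-n-1}$, and the right side tends to zero. On the left, Lemma~\ref{lem:osc} and dominated convergence leave only the atom of $\gamma$ at the origin. Since $a$ is arbitrary, we obtain
\[
 \hat e^\infty_\theta(\omega)\;F_m\big(-(K_0+\omega)\cdot\theta,\ \theta\big)=0
 \qquad\text{for all }(\theta,\omega)\in\Sph\times\R^n .
\]
Both factors are real analytic on the connected manifold $\Sph\times\R^n$, and neither is identically zero. This is impossible. Hence $\Delta=0$, and (ii) follows by induction on $b$. \qed

\section{Statistical analysis}\label{app:stat}

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Reduction to finitely many autocorrelations.}
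With the vague topology of counting measures, $\mathcal X_r$ is compact and metrizable. Let $\mathcal K$ be the set of stationary models $\vartheta=(f,\rho,P)$ with $f\in\Theta$, $P$ carried by $\mathcal X_r$, and intensity at least $2^{-n}\lambda_0$. With the weak topologies on $\rho$ and $P$, this set is compact.

Each value $A^{(j)}(\varphi_1,\dots,\varphi_j)$ is continuous on $\mathcal K$. Indeed, test the cumulant expansion \eqref{eq:partition} against $\varphi_1\otimes\dots\otimes\varphi_j$. It expresses this value as the $P$-expectation of a polynomial in variables $X(\psi_B)$. The continuous functions $\psi_B$ have a fixed compact support and depend continuously on $(f,\rho)$ in the uniform norm.

Fix $\psi\in C_c(\R^n)$ with integral one, and define
\[
 S_w(P)=\int\psi(x_1)\,w(x_2-x_1,\dots,x_k-x_1)\,d\Gamma^{(k)},
\]
with $w=1$ if $k=1$. The target $\mathcal T(\vartheta)=(M^{(1)}_{f,\rho},\dots,M^{(d)}_{f,\rho},S_w(P))$ is continuous on $\mathcal K$. We measure it in the norm appearing in the theorem.

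The pairs with $\|\mathcal T(\vartheta)-\mathcal T(\vartheta')\|\ge\epsilon/2$ form a compact set. By Theorem~\ref{thm:ident}, each such pair is distinguished by one value of an autocorrelation of order at most $d+2$. Hence there are a finite vector $\mathbf A$ of such values and a number $\delta>0$ for which
\begin{equation}\label{eq:modulus}
 |\mathbf A(\vartheta)-\mathbf A(\vartheta')|\le3\delta
 \quad\Longrightarrow\quad
 \|\mathcal T(\vartheta)-\mathcal T(\vartheta')\|<\epsilon/2 .
\end{equation}
Choose a finite set $\mathcal K_0\subset\mathcal K$ such that $\mathbf A(\mathcal K_0)$ is $\delta$-dense in $\mathbf A(\mathcal K)$. None of these choices depends on $L$ or $\sigma$.

\paragraph{Periodization.}
Let $X$ be admissible and $L\ge r$. Let $P_X$ be the law of $X+(L+r)\mathbb Z^n$ shifted by a uniform point of $[0,L+r]^n$. Then $\vartheta_X=(f,\rho,P_X)$ belongs to $\mathcal K$. Periodization creates new tuples only near the boundary of the cube, so $S_w(P_X)=S_w(X)+O(1/L)$.

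\paragraph{Empirical autocorrelations.}
Let all test functions in $\mathbf A$ be supported in $\mathcal B_{R_0}$. For a coordinate $A^{(j)}(\varphi_1,\dots,\varphi_j)$, put $y_i(t)=\ip{y}{\varphi_i(\cdot-t)}$ and
\[
 H(t)=\sum_{\mathcal M}\ \prod_{\{i,i'\}\in\mathcal M}\big(-\sigma^2\ip{\varphi_i}{\varphi_{i'}}\big)\prod_{i\ \mathrm{unmatched}}y_i(t),
\]
where $\mathcal M$ runs over the partial matchings of $\{1,\dots,j\}$. This is the usual Wick correction: its expectation over the noise is $\prod_i\ip{u}{\varphi_i(\cdot-t)}$. Define the corresponding coordinate of $\widehat{\mathbf A}$ as
\[
 \frac1{L^n}\int_{[R+R_0,\,L-R-R_0]^n}H(t)\,dt .
\]
On this smaller cube the periodic images do not contribute. Therefore $\E\widehat{\mathbf A}=\mathbf A(\vartheta_X)+O(1/L)$, uniformly in all parameters and in $\sigma$.

We have $\E H(t)^2=O(\sigma^{2j})$. Since $X$ is deterministic, $H(t)$ and $H(t')$ are independent when $|t-t'|>2(R+R_0)$. Each coordinate of $\widehat{\mathbf A}$ thus has variance $O(\sigma^{2d+4}/L^n)$. If $C$ is large and $L^n\ge C\sigma^{2d+4}$, Chebyshev's inequality gives $|\widehat{\mathbf A}-\mathbf A(\vartheta_X)|\le\delta$ with probability at least $1-\epsilon$.

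Let $\hat\vartheta\in\mathcal K_0$ minimize $|\mathbf A(\vartheta)-\widehat{\mathbf A}|$, and take $\mathcal T(\hat\vartheta)$ as the estimator. On the event above, $|\mathbf A(\hat\vartheta)-\mathbf A(\vartheta_X)|\le3\delta$. By \eqref{eq:modulus} the error is at most $\epsilon/2+O(1/L)$, which is less than $\epsilon$ after enlarging $C$. \qed

\subsection{Proof of Corollary~\ref{cor:orbit}}

Apply Theorem~\ref{thm:upper} with $\epsilon$ tending to zero sufficiently slowly. Let $\tilde f$ be the point of a finite $\epsilon$-net of $\Theta$ whose moments are closest to the estimated ones. Its moments converge in probability to those of $f$, uniformly in $X$. By compactness and the hypothesis on $f$, the signals in $\Theta$ at a given positive distance or more from the orbit of $f$ have moments bounded away from those of $f$. The distance from $\tilde f$ to the orbit therefore tends to zero in probability. It is bounded, so it also tends to zero in mean square. \qed

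\subsection{Proof of Theorem~\ref{thm:lower}}

We use the standard expansion of the $\chi^2$ divergence in moments, as in \cite{APS,BBKNPW}.

\paragraph{The signal.}
The conjugates of the rotations in one coordinate plane generate $\SO(n)$, so this circle group acts non-trivially on $V$. On some plane in $V$, the rotation through $\phi$ acts as a rotation through $p\phi$, for an integer $p\ne0$. Let $f$ be a unit vector in that plane. Taking $\phi=\pi/p$ shows that $-f$ is in the orbit of $f$. For independent Haar rotations, the variable $Y=\ip{\Rot\cdot f}{\Rot'\cdot f}$ is therefore symmetric, and $|Y|\le1$.

Fix $s>\max(r,4R)$. We use sites at mutual distance at least $s$ whose balls of radius $R$ lie inside the window. The likelihood ratio with respect to pure noise then factorizes over the sites. At a site occupied by a random rotation of $cf$, the factor is
\[
 \mathcal L_c=\E_\Rot\exp\Big(\frac{c\ip{y}{\Rot\cdot f}}{\sigma^2}-\frac{c^2}{2\sigma^2}\Big)\ge e^{-c^2/(2\sigma^2)},
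\]
by Jensen's inequality. Write $\E_{\mathrm n}$ for expectation under pure noise. Then
\[
 \E_{\mathrm n}[\mathcal L_c\mathcal L_{c'}]=\E\,e^{cc'Y/\sigma^2}.
\]

\paragraph{The case $k=1$.}
Place the sites on a grid of spacing $s$. Under the first hypothesis, the signal is $f$ and all sites are occupied. Under the second, the signal is $\sqrt2f$ and the sites are occupied independently with probability $1/2$. At one site,
\[
 \E_{\mathrm n}\Big(\mathcal L_1-\frac{1+\mathcal L_{\sqrt2}}2\Big)^2
 =\sum_{j\ge1}\big(1-2^{j/2-1}\big)^2\,\frac{\E Y^j}{j!\,\sigma^{2j}}=O(\sigma^{-8}),
\]
because the odd terms and the term $j=2$ vanish. Since $\mathcal L_1\ge e^{-1/2}$, the $\chi^2$ divergence per site is $O(\sigma^{-8})$. There are $O(L^n)$ independent sites. Hence the total variation distance between the hypotheses tends to zero when $L^n=o(\sigma^8)$. The two densities converge in probability to $s^{-n}$ and $s^{-n}/2$.

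\paragraph{The case $k\ge2$.}
Let the signal be $f$, and let $e$ be the first coordinate vector. Use blocks of sites $\{z,z+se,\dots,z+(k-1)se\}$, where $z$ runs over a grid of spacing $3ks$. In each block, independently, choose the occupied set uniformly among the subsets of even size under the first hypothesis, and of odd size under the second. The likelihood ratios of one block are
\[
 \Big(\frac{1+\mathcal L_1}2\Big)^{\otimes k}\pm\Big(\frac{1-\mathcal L_1}2\Big)^{\otimes k}.
\]
For either sign, the $\chi^2$ divergence from the law given by the first term is
\[
 \Big(\E_{\mathrm n}\frac{(1-\mathcal L_1)^2}{2(1+\mathcal L_1)}\Big)^k
 \le\big(\E\,e^{Y/\sigma^2}-1\big)^k=O(\sigma^{-4k}).
\]
By independence of the blocks and the triangle inequality, the total variation distance between the hypotheses tends to zero when $L^n=o(\sigma^{4k})$.

Let $w$ equal one at $(se,\dots,(k-1)se)$ and be supported within distance $s/2$ of that point. Then $L^nS_w(X)$ counts the fully occupied blocks. Under one hypothesis there are none. Under the other, $S_w(X)$ converges in probability to $2^{1-k}(3ks)^{-n}$.

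\paragraph{Conclusion.}
In both constructions $X$ is well-separated, and each site is occupied with probability at least $1/2$. For small $\lambda_0$, the set $X$ is therefore admissible with probability tending to one. Let $\epsilon$ be one third of the gap between the two limiting values of $S_w(X)$. Thresholding an estimator at the midpoint of these values gives a test. Its two error probabilities are each at most the supremum in the theorem plus $o(1)$. Their sum is at least $1-o(1)$, since the total variation distance tends to zero. This proves the theorem. \qed

\end{document}
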